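\documentclass[preprint,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Ibb}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ONE}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newdefinition{rmk}[thm]{Remark}
\newdefinition{ex}[thm]{Example}

\begin{document}
\begin{frontmatter}

\title{Removing and exchanging covariates in copula regression: \\ sharp $L^1$-bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Suppose that all univariate marginals of $(\X,Y)$ are uniform on $[0,1]$. Every set of covariates has its own mean regression function, and we ask how strongly these functions can disagree. Kaiser and Trutschnig showed that removing all covariates changes the regression function by at most $\frac14$ in $L^1$. We show that removing only some of them can change it by more. The best-possible bound is $\frac{1+\sin\varphi}{4(1+\cos\varphi)}\approx0.2691$, where $\varphi+\sin\varphi=1+\cos\varphi$, and it is attained with independent covariates by a law built from a cycloid. For two arbitrary sets of covariates the best-possible bound is $\frac{2}{4+\pi}$. For $n$ sets, the expected maximum of the regression functions is at most $\frac12+\frac{n-1}{2n+\pi\sqrt{n-1}}$, and we also find the best-possible bound for their expected range for every $n$. The bounds for two and for $n$ sets are attained, with dependent covariates allowed, whenever none of the sets contains another.
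\end{abstract}

\begin{keyword}
copulas \sep regression \sep conditional expectation \sep sharp inequalities
\MSC[2020] 60E15 \sep 62H05 \sep 62G08
\end{keyword}

\end{frontmatter}

\section{Introduction}

Every regression analysis involves a choice of covariates. Different choices give different regression functions, each of which is a correct conditional mean of the same response. It is therefore natural to ask how far apart they can be.

In the copula setting, where the response $Y$ and the covariates $X_1,\ldots,X_{d-1}$ are uniform on $[0,1]$, Kaiser and Trutschnig \cite{KT} established several sharp bounds. The $L^p$-distance of a regression function from $\frac12$ is at most $\frac12(p+1)^{-1/p}$ \cite[Theorem 5]{KT}. Two copulas with the same law of the covariates have regression functions at most twice as far apart \cite[Corollary 6]{KT}. Finally, dropping a covariate cannot increase the distance from $\frac12$ \cite[Theorem 9]{KT}. The last result compares two norms, but it leaves open how much the function itself changes.

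Writing $r^J=\E(Y\,|\,X_j,\,j\in J)$ for $J\subseteq\{1,\ldots,d-1\}$, we want to know how large
$$
\E\,|r^J-r^K|,\qquad \E\max_{i\le n}r^{J_i}\qquad\text{and}\qquad \E\max_{i,l\le n}|r^{J_i}-r^{J_l}|
$$
can be. For the first quantity, \cite{KT} gives the upper bound $\frac12$, and the sharp value $\frac14$ if one of the sets is empty. A standard argument with orthogonal projections improves $\frac12$ to $1/\sqrt{12}\approx0.2887$. We show that for all $J\neq K$ the maximum over all $d$-dimensional copulas is
\begin{equation}\label{eq:three}
\max_{C}\E\,|r^J-r^K|=
\begin{cases}
\ \frac14 & \text{if $J$ or $K$ is empty},\\[1mm]
\ \dfrac{1+\sin\varphi}{4(1+\cos\varphi)}\approx0.2691 & \text{if they are non-empty and nested},\\[3mm]
\ \dfrac{2}{4+\pi}\approx0.2800 & \text{if they are not nested},
\end{cases}
\end{equation}
where $\varphi\in(0,\frac\pi2)$ solves $\varphi+\sin\varphi=1+\cos\varphi$. So the bound $\frac14$ of \cite{KT} does not extend to the removal of some of the covariates. The bound $\frac12$ improves to $\frac{2}{4+\pi}$, and no further, when both functions come from one copula. Among the $L^p$-bounds of \cite[Theorem 5]{KT}, only the one for $p=2$ survives the removal of some of the covariates.

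For $n$ sets, none of which contains another, we prove that
$$
\max_C\,\E\max_{i\le n}r^{J_i}=\frac12+\frac{n-1}{2n+\pi\sqrt{n-1}},
$$
and we determine the maximal expected range for every $n$. For $n\ge7$ the latter equals $2(n-2)/\big(2(n-1)+\pi\sqrt{n-2}\big)$, while for $3\le n\le6$ the extremal law has a different shape. In these statements and in the last line of (\ref{eq:three}) the covariates may be dependent.

The closest earlier results concern a binary response, for which the vector of conditional probabilities is called coherent \cite{DDM}. Dubins and Pitman \cite{DP} proved that the expected maximum of $n$ conditional probabilities of an event of probability $t$ is at most $t(n-t)/(1+(n-2)t)$. Burdzy and Pal \cite{BP} bounded the tail of the difference of two of them. Cichomski and Os\k{e}kowski found the maximal expected range \cite{CO1}, and sharp $L^p$-inequalities for the maximum of conditional expectations when the law of $Y$ is free \cite{CO2}. Applying the Dubins--Pitman bound to the level sets of a uniform $Y$ does not give the sharp value: for $n=2$ it yields $\frac23$ instead of $\frac12+\frac1{4+\pi}\approx0.640$. If the laws of both $Y$ and $r^J$ are prescribed, maximizing $\E|Y-r^J|$ is the martingale transport problem of Hobson and Neuberger \cite{HN}, whereas here the law of $r^J$ is free. Recent work on copula regression includes estimation \cite{ST} and bounds involving the variance of a single regression function \cite{AR}. We have not found the new constants above in the literature.

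Our proofs use two known ideas. Symmetrizing over the $n$ sets, as is done for coherent vectors in \cite{CO1}, we reduce the problem to maximizing the covariance of the conditional means of two independent random variables. This is an instance of the disclosure problem of Rayo and Segal \cite{RS}, and we bound it by the weak duality known for that problem \cite{KX,DK}. Our contribution consists of the reduction and of explicit primal and dual solutions. The proofs do not rely on the theory developed in those papers.

Section 2 fixes notation and provides three lemmas. Section 3 treats the removal of covariates. Section 4 treats arbitrary sets of covariates and completes the proof of (\ref{eq:three}).

\section{Notation and Preliminaries}\label{sec:prelim}

We follow the notation of \cite{KT}. Thus $\Ibb=[0,1]$, $\CC^d$ is the family of $d$-dimensional copulas, and $(\X,Y)\sim C$ means that $C$ is the distribution function of $(\X,Y)=(X_1,\ldots,X_{d-1},Y)$. For $A\in\CC^{d-1}$, the family $\CC_A^d$ consists of those $C$ for which $\X\sim A$. The case of independent covariates is the linkage class $\CC^d_\Pi$. For $J\subseteq\{1,\ldots,d-1\}$ we put $\X_J=(X_j)_{j\in J}$ and
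$$
r^J=r_C^J=\E(Y\,|\,\X_J),\qquad r^\emptyset=\tfrac12 .
$$
We regard $r^J$ as a random variable and write $\norm{\cdot}_p$ for its $L^p$-norm. Given sets $J_1,\ldots,J_n$, we let $r_{(1)}\ge\ldots\ge r_{(n)}$ denote the ordered values of $r^{J_1},\ldots,r^{J_n}$. The sets form an \emph{antichain} if $J_i\not\subseteq J_l$ whenever $i\ne l$. The singletons $J_i=\{i\}$ with $d=n+1$ are the main example.

The first lemma says that an antichain imposes no restriction on the information carried by the sets. Its proof, given in \ref{app}, uses the secret sharing scheme of \cite{ISN}.

\begin{lem}\label{lem:real}
Let $n\ge2$, let $J_1,\ldots,J_n\subseteq\{1,\ldots,d-1\}$ be an antichain, and let $(Y,Z_1,\ldots,Z_n)$ be a random vector with $Y$ uniform on $\Ibb$. Then, on an extension of the probability space, there is a vector $\X$ with uniform coordinates such that $\E(Y\,|\,\X_{J_i})=\E(Y\,|\,Z_i)$ for all $i$.
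\end{lem}

Our main upper bounds all come from the following construction. Let $B\subset\R$ be finite, and let $g$ be a bounded Borel function on the convex hull of $B$. For $b\in B$ and $y\in\Ibb$ define
$$
f_{b,y}(x)=(x-b)\big(y-g(x)\big),\qquad \psi_b(y)=\sup_x f_{b,y}(x).
$$
As a supremum of affine functions with bounded slopes, $\psi_b$ is convex and Lipschitz continuous.

\begin{lem}\label{lem:dual}
(i) Let $\xi$ be $B$-valued, let $Y$ be $\Ibb$-valued, and let $S=\E(\xi\,|\,\mathcal G)$ for some $\sigma$-field $\mathcal G$. Then
$$
\E[(S-\xi)Y]\le\E\,\psi_\xi(Y),
$$
with equality if, and only if, $S$ maximizes $f_{\xi,Y}$ almost surely.

(ii) Let $\psi=\max_{b\in B'}\psi_b$ for some non-empty $B'\subseteq B$. Suppose that $\psi(y)=f_{b(y),y}(s(y))$ for almost every $y$, where $b(y)\in B'$. Then
$$
\int_\Ibb\psi(y)\de y=\psi(1)-\int_\Ibb y\,\big(s(y)-b(y)\big)\de y .
$$
\end{lem}

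\begin{proof}
Since $\E[(S-\xi)g(S)]=0$, we have $\E[(S-\xi)Y]=\E f_{\xi,Y}(S)$, which gives (i). In (ii), the affine function $z\mapsto f_{b(y),z}(s(y))$ lies below $\psi$ and touches it at $y$. Hence $\psi'(y)=s(y)-b(y)$ almost everywhere, and we integrate by parts.
\end{proof}

Wherever $g$ is differentiable we set
\begin{equation}\label{eq:yb}
y_b(x)=g(x)+(x-b)g'(x),\qquad\text{so that}\qquad f_{b,y}'(x)=y-y_b(x).
\end{equation}
The next lemma identifies the functions $g$ that can give equality in Lemma \ref{lem:dual}(i).

\begin{lem}\label{lem:ode}
Let $B'\subseteq B$ have at least two elements, let $w_b>0$ for $b\in B'$, and put $D(x)=\sum_{b\in B'}w_b(x-b)^2$. If $g'=k/D$ on an open interval for a constant $k>0$, then on this interval
\begin{equation}\label{eq:balance}
\sum_{b\in B'}w_b\,(b-x)\,y_b'(x)=0 .
\end{equation}
For $B'=\{0,1\}$ we have $y_0'=2w_1(1-x)g'/D$ and $y_1'=2w_0\,x\,g'/D$.
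\end{lem}

\begin{proof}
We have $y_b'=2g'+(x-b)g''$, so the sum equals $-D'g'-Dg''=-(Dg')'=0$. The two formulas follow from $g''=-g'D'/D$.
\end{proof}

We use (\ref{eq:balance}) as follows. Suppose that on the interval the measure $\mathbb P(S\in\cdot\,,\xi=b)$ has density $cw_by_b'$ for $b\in B'$, with $c$ a constant, and vanishes for $b\notin B'$. Then $\E(\xi\,|\,S)=S$ on the event that $S$ lies in the interval.

\section{Removing Covariates}

\subsection{The best-possible $L^1$-bound}

The function $\theta\mapsto\theta+\sin\theta-\cos\theta$ increases strictly on $[0,\frac\pi2]$ from $-1$ to $1+\frac\pi2$. Let $\varphi\approx0.8744$ be the point at which it equals $1$, and put
$$
\kappa=\frac{1+\sin\varphi}{4(1+\cos\varphi)}\approx0.26914 .
$$
We begin with the law that turns out to be extremal.

\begin{ex}[cycloid law]\label{ex:cyc}
Let $B=\{0,1\}$, $k=1/(2+2\cos\varphi)$ and
$$
g(x)=\tfrac12+k\arctan(2x-1)\qquad(x\in\Ibb).
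$$
Then $g'=k/(x^2+(1-x)^2)$, so Lemma \ref{lem:ode} applies with $w_0=w_1=1$. In particular $y_0$ and $y_1$ increase strictly on $\Ibb$. In terms of $\theta=2\arctan(2x-1)$,
$$
\frac{y_0+y_1}2=\frac12+\frac k2(\theta+\sin\theta),\qquad \frac{y_0-y_1}2=\frac k2(1+\cos\theta),
$$
which is a cycloid. The values $\theta=\pm\varphi$ correspond to $x_\pm=\frac12(1\pm\tan\frac\varphi2)\in(0,1)$. By the choice of $\varphi$ and $k$, the function $y_1$ maps $[x_-,x_+]$ onto $[0,\frac12]$, and $y_0$ maps $[x_-,x_+]$ onto $[\frac12,1]$.

For $Y$ uniform on $\Ibb$ define
$$
\xi^*=\ONE_{\{Y<1/2\}},\qquad S^*=y_{\xi^*}^{-1}(Y).
$$
On $\{\xi^*=b\}$ the variable $S^*$ has density $y_b'$ on $[x_-,x_+]$, so (\ref{eq:balance}) gives $\E(\xi^*|S^*)=S^*$. Consequently
$$
\E(Y\,|\,S^*)=(1-S^*)\,y_0(S^*)+S^*y_1(S^*)=g(S^*).
$$
We call the law of $(g(S^*),Y)$ the \emph{cycloid law}.
\end{ex}

\begin{thm}[removing covariates]\label{thm:remove}
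For every $C\in\CC^d$ and all $J\subseteq K\subseteq\{1,\ldots,d-1\}$ we have
$$
\norm{r^K-r^J}_1\le\kappa .
$$
Equality holds if, and only if, $r^K=Y$ almost surely and $(r^J,Y)$ has the cycloid law. If $\emptyset\ne J\subsetneq K$, the bound is attained in $\CC_A^d$ for every absolutely continuous $A$, in particular in the linkage class.
\end{thm}

\begin{proof}
We use the notation of Example \ref{ex:cyc} and put $\psi=\max\{\psi_0,\psi_1\}$.

(i) We first compute the integral of $\psi$. By (\ref{eq:yb}), the unique maximizer of $f_{0,y}$ for $y\ge\frac12$ is $y_0^{-1}(y)$, and that of $f_{1,y}$ for $y\le\frac12$ is $y_1^{-1}(y)$. From $g(1-x)=1-g(x)$ we get $\psi_1(y)=\psi_0(1-y)$. Since $\psi_0$ is non-decreasing, for $y>\frac12$ we have
$$
\psi_0(y)\ge f_{0,y}(x_-)=\psi_0(\tfrac12)+x_-(y-\tfrac12)>\psi_0(1-y)=\psi_1(y).
$$
Symmetrically, $\psi_1>\psi_0$ on $[0,\frac12)$. Thus $\psi(Y)=\psi_{\xi^*}(Y)=f_{\xi^*,Y}(S^*)$, and the two parts of Lemma \ref{lem:dual} yield
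$$
\int_\Ibb\psi(y)\de y=\E[(S^*-\xi^*)Y]=\psi(1)-\int_\Ibb\psi(y)\de y .
$$
Moreover $1-g(x_+)=x_+g'(x_+)$ and $g'(x_+)=y_0(x_+)-y_1(x_+)=\frac12$. Hence
\begin{equation}\label{eq:kappa}
2\int_\Ibb\psi(y)\de y=\psi(1)=x_+\big(1-g(x_+)\big)=\tfrac12x_+^2=\tfrac18\big(1+\tan\tfrac\varphi2\big)^2=\kappa .
\end{equation}

(ii) Let $(\X,Y)\sim C$, and put $\xi=\ONE_{\{r^K<r^J\}}$ and $S=\E(\xi\,|\,\X_J)$. Then $\E[\xi r^J]=\E[SY]$. Since $\xi$ is a function of $\X_K$, we also have $\E[\xi r^K]=\E[\xi Y]$. Using $\E r^J=\E r^K$, Lemma \ref{lem:dual}(i) and (\ref{eq:kappa}), we obtain
$$
\norm{r^K-r^J}_1=2\,\E[\xi(r^J-r^K)]=2\,\E[(S-\xi)Y]\le2\,\E\,\psi_\xi(Y)\le2\,\E\,\psi(Y)=\kappa .
$$

(iii) Suppose that equality holds. Then, by (i), $\xi=\ONE_{\{Y<1/2\}}$ and $S=y_\xi^{-1}(Y)$ almost surely. So $Y=y_\xi(S)$ is a function of $\X_K$, and
$$
r^J=(1-S)y_0(S)+Sy_1(S)=g(S).
$$
Hence $(r^J,Y)$ has the cycloid law. Conversely, in Example \ref{ex:cyc} we have $Y<g(S^*)$ exactly if $\xi^*=1$. Therefore $\E|Y-g(S^*)|=2\,\E[(S^*-\xi^*)Y]=\kappa$.

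(iv) Let $\X\sim A$ with $A$ absolutely continuous, and choose $j\in J$ and $l\in K\setminus J$. Let $U$ be the conditional distribution function of $X_l$ given $\X_J$, evaluated at $X_l$. Then $U$ is uniform, independent of $\X_J$, and a function of $\X_K$. Let $S$ be the quantile function of $S^*$ evaluated at $X_j$, and put $\xi=\ONE_{\{U\le S\}}$ and $Y=y_\xi(S)$. Then $(S,\xi)$ has the law of $(S^*,\xi^*)$, so $Y$ is uniform. Moreover $r^K=Y$ and $r^J=g(S)$, so equality holds.
\end{proof}

Since $r^K=Y$ is allowed, $\kappa$ is also the largest mean absolute residual $\E|Y-r_C(\X)|$ that the true regression function of a copula can have. It exceeds the value $\frac14$ obtained under independence of $\X$ and $Y$.

\subsection{Other exponents}

We do not determine the best constant for $p\notin\{1,2\}$. The following result shows that it is larger than the one in \cite[Theorem 5]{KT}.

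\begin{prop}\label{prop:p}
For all $C\in\CC^d$ and all $J,K$ we have $\norm{r^J-r^K}_2\le1/\sqrt{12}$. For every $p\in[1,\infty)\setminus\{2\}$ there is some $C\in\CC^3_\Pi$ with
$$
\norm{r^{\{1,2\}}-r^{\{1\}}}_p>\tfrac12(p+1)^{-1/p}.
$$
\end{prop}

\begin{proof}
If $P$ is an orthogonal projection, then $2P-\mathrm{Id}$ is an isometry. So the difference of two orthogonal projections has norm at most $1$. Applying this to $Y-\frac12$ gives the first assertion.

The case $p=1$ is contained in Theorem \ref{thm:remove}, so let $p>1$ and $p\ne2$. Fix $0<u<v<\frac12$. Let $Z$ take the values $-u$ and $v$ with probabilities $\rho$ and $1-\rho$, where $\rho u^{p-1}=(1-\rho)v^{p-1}$. Then $0$ is the unique minimizer of $z\mapsto\E|Z-z|^p$, and $\E Z\ne0$ because $p\neq2$. Hence
$$
\E|Z-\E Z|^p>\E|Z|^p .
$$
After adding a small independent uniform perturbation, we may assume that $Z$ satisfies this inequality and has a bounded density on $[-\frac12,\frac12]$.

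For small $\varepsilon>0$ the uniform law on $[-\frac12,\frac12]$ is then a mixture of the laws of $Z$ and $-Z$, each with weight $\varepsilon$, and of a symmetric law. Let $X_1$ select the component of the mixture, and let $Y-\frac12$ be the quantile function of that component evaluated at an independent uniform $X_2$. Then $r^{\{1,2\}}=Y$ and
$$
\E|Y-r^{\{1\}}|^p-\E|Y-\tfrac12|^p=2\varepsilon\big(\E|Z-\E Z|^p-\E|Z|^p\big)>0 .
$$
Since $\norm{Y-\frac12}_p=\frac12(p+1)^{-1/p}$, the proof is complete.
\end{proof}

\section{Comparing Several Sets of Covariates}

\subsection{Reduction to a single covariate}

Fix $n\ge2$ and weights $\mathbf a=(a_1,\ldots,a_n)$ with $a_1\ge\ldots\ge a_n$. Call a random vector $(\xi,Y,Z)$ \emph{admissible} if $Y$ is uniform on $\Ibb$, $\xi$ is independent of $Y$ with law $\frac1n\sum_i\delta_{a_i}$, and $Z$ is real-valued. No restriction is placed on the dependence of $Z$ on $(\xi,Y)$. Define
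\begin{equation}\label{eq:Gamma}
\Gamma(\mathbf a)=\sup\E\big[\xi\big(\E(Y|Z)-\tfrac12\big)\big]=\sup\E\big[\big(\E(\xi|Z)-\xi\big)Y\big],
\end{equation}
where the suprema run over all admissible vectors. Both expectations equal the covariance of $\E(\xi|Z)$ and $\E(Y|Z)$.

\begin{prop}\label{prop:red}
For every $C\in\CC^d$ and all $J_1,\ldots,J_n$,
\begin{equation}\label{eq:red}
\E\sum_{i=1}^na_i\big(r_{(i)}-\tfrac12\big)\le n\,\Gamma(\mathbf a).
\end{equation}
If the sets form an antichain, the supremum of the left-hand side over $\CC^d$ equals $n\Gamma(\mathbf a)$, and it is attained whenever the supremum in (\ref{eq:Gamma}) is.
\end{prop}

\begin{proof}
Let $\sigma(i)$ be the position of $r^{J_i}$ in the decreasing order, with ties broken by the index. Let $T$ be uniform on $\{1,\ldots,n\}$ and independent of $(\X,Y)$, and put $\xi=a_{\sigma(T)}$ and $Z=r^{J_T}$. Given $(\X,Y)$, the index $\sigma(T)$ is uniform. Hence $(\xi,Y,Z)$ is admissible. Moreover $\E(Y|T,Z)=Z$, so $\E(Y|Z)=Z$. The left-hand side of (\ref{eq:red}) equals $n\,\E[\xi(Z-\frac12)]$, which proves the inequality.

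Conversely, let $(\xi,Y,Z)$ be admissible. Let $(\xi_1,\ldots,\xi_n)$ be a uniformly random permutation of $\mathbf a$, independent of $Y$. For each $i$, draw $Z_i$ from the conditional law of $Z$ given $(\xi,Y)$, evaluated at $(\xi_i,Y)$. Then $(\xi_i,Y,Z_i)$ has the law of $(\xi,Y,Z)$. Lemma \ref{lem:real} provides $\X$ with $r^{J_i}=\E(Y|Z_i)$ for all $i$. By the rearrangement inequality,
$$
\E\sum_ia_i\big(r_{(i)}-\tfrac12\big)\ge\sum_i\E\big[\xi_i\big(r^{J_i}-\tfrac12\big)\big]=n\,\E\big[\xi\big(\E(Y|Z)-\tfrac12\big)\big].\qedhere
$$
\end{proof}

To evaluate $\Gamma(\mathbf a)$ we take $B=\{a_1,\ldots,a_n\}$ and write $p_b=\mathbb P(\xi=b)$.

\begin{lem}\label{lem:verify}
Suppose that for every $b\in B$ there is a Borel function $s_b$ such that $s_b(y)$ maximizes $f_{b,y}$ for almost every $y$. Suppose also that, for independent $\xi$ and $Y$ as above, $S=s_\xi(Y)$ satisfies $\E(\xi|S)=S$. Then the supremum in (\ref{eq:Gamma}) is attained by $Z=S$, and
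$$
\Gamma(\mathbf a)=\tfrac12\sum_{b\in B}p_b\,\psi_b(1).
$$
\end{lem}

\begin{proof}
By Lemma \ref{lem:dual}(i), every admissible vector gives a value of at most $\E\,\psi_\xi(Y)$, with equality for $Z=S$. So $\Gamma(\mathbf a)=\E\,\psi_\xi(Y)=\E[(S-\xi)Y]$. Applying Lemma \ref{lem:dual}(ii) to each $\psi_b$ gives $\E\,\psi_\xi(Y)=\sum_bp_b\psi_b(1)-\E[(S-\xi)Y]$, and the formula follows.
\end{proof}

\subsection{Best-possible bounds for the largest regression functions}

\begin{thm}[upper bound]\label{thm:top}
Let $1\le m<n$. For every $C\in\CC^d$ and all $J_1,\ldots,J_n$,
$$
\frac1m\sum_{i=1}^m\E\,r_{(i)}\le\frac12+\frac{n-m}{2n+\pi\sqrt{m(n-m)}} .
$$
For every antichain the bound is attained by some $C\in\CC^d$.
\end{thm}

\begin{proof}
Let $\mathbf a$ consist of $m$ ones and $n-m$ zeros, and put $q=m/n$ and $\tau=\sqrt{q(1-q)}$. We apply Lemma \ref{lem:ode} with $w_0=1-q$ and $w_1=q$, so that
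$$
D(x)=(x-q)^2+\tau^2,\qquad D(0)=q,\qquad D(1)=1-q,\qquad\int_\Ibb\frac{\de x}{D(x)}=\frac\pi{2\tau}.
$$
Define $g$ on $\Ibb$ by $g'=k/D$ and $g(0)=g'(0)$, where
$$
k=\Big(\frac1q+\frac{\pi}{2\tau}+\frac1{1-q}\Big)^{-1}=\frac{2\tau^2}{2+\pi\tau}.
$$
These choices give $y_1(0)=0$ and $y_0(1)=1$. By Lemma \ref{lem:ode}, $y_0$ increases strictly from $g(0)>0$ to $1$, and $y_1$ increases strictly from $0$ to $g(1)<1$. By (\ref{eq:yb}) the maximizers of $f_{0,y}$ and $f_{1,y}$ are
$$
s_0(y)=y_0^{-1}\big(\max\{y,g(0)\}\big),\qquad s_1(y)=y_1^{-1}\big(\min\{y,g(1)\}\big).
$$

Let $S=s_\xi(Y)$. Up to null sets, $S=0$ occurs only if $\xi=0$, and $S=1$ only if $\xi=1$. On $(0,1)$ the measure $\mathbb P(S\in\cdot\,,\xi=b)$ has density $w_by_b'$. So (\ref{eq:balance}) shows that $\E(\xi|S)=S$.

Finally $\psi_1(1)=0$ and $\psi_0(1)=1-g(1)=g'(1)=k/(1-q)$. Lemma \ref{lem:verify} therefore gives
\begin{equation}\label{eq:bern}
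\Gamma(\mathbf a)=\frac k2=\frac{\tau^2}{2+\pi\tau}.
\end{equation}
The assertion follows from Proposition \ref{prop:red} after dividing by $m$.
\end{proof}

For $m=1$ this is the counterpart of the Dubins--Pitman inequality for a uniform response. The bound then behaves like $1-\pi/(4\sqrt n)$ as $n\to\infty$. The case $n=2$ answers our first question.

\begin{cor}[exchanging covariates]\label{cor:two}
For every $C\in\CC^d$ and all $J,K$ we have
$$
\norm{r^J-r^K}_1\le\frac2{4+\pi}.
$$
The bound is attained by some $C\in\CC^d$ if, and only if, neither set contains the other.
\end{cor}

\begin{proof}
We have $\norm{r^J-r^K}_1=2\,\E\max\{r^J,r^K\}-1$, so Theorem \ref{thm:top} applies with $n=2$ and $m=1$. For nested sets, Theorem \ref{thm:remove} gives the smaller bound $\kappa$.
\end{proof}

Together with Theorem \ref{thm:remove} and \cite[Theorem 5]{KT}, this proves (\ref{eq:three}). The same constant controls the spread of any number of regression functions around their median.

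\begin{cor}
For every $n\ge2$, every $C\in\CC^d$ and all $J_1,\ldots,J_n$,
$$
\E\min_{z\in\R}\frac1n\sum_{i=1}^n|r^{J_i}-z|\le\frac1{4+\pi}.
$$
For even $n$ the bound is attained for every antichain.
\end{cor}

\begin{proof}
With $m=\lfloor n/2\rfloor$, the minimum equals $\frac1n\sum_{i\le m}(r_{(i)}-r_{(n+1-i)})$. Applying (\ref{eq:red}) and (\ref{eq:bern}) to $Y$ and to $1-Y$ bounds its expectation by $2\tau^2/(2+\pi\tau)$. This expression increases in $\tau\le\frac12$. For even $n$ the expectation equals $\frac2n\sum_{i\le m}\E(r_{(i)}-\frac12)$, so sharpness follows from Theorem \ref{thm:top}.
\end{proof}

\subsection{Best-possible bounds for the range}

For $n\ge3$ the upper bound for $\E\,r_{(1)}$ and the corresponding lower bound for $\E\,r_{(n)}$ do not give the sharp bound for the range. To state that bound, put $P(x)=(n-2)x^2+(1-x)^2$ and
$$
H(x)=\frac{1+x}{P(x)}-\frac1{n-2}-\int_x^1\frac{\de t}{P(t)}\qquad(x\in\Ibb).
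$$
Direct computation gives
$$
H'(x)=\frac{2(2-nx)}{P(x)^2},\qquad H(1)=\frac1{n-2},\qquad H(0)=1-\frac1{n-2}-\frac\pi{2\sqrt{n-2}} .
$$
So $H(0)<0$ for $3\le n\le6$, and $H(0)>0$ for $n\ge7$. In the first case $H$ has exactly one zero $\alpha=\alpha_n$, which lies in $(0,\frac2n)$. In the second case we put $\alpha=0$. In both cases $H\ge0$ on $[\alpha,1]$. Define $R_2=\frac2{4+\pi}$ and
$$
R_n=\begin{cases}
\displaystyle\Big(\frac{4(1+\alpha)}{n\alpha^2+2}+\frac4{\sqrt{2n}}\arctan\big(\alpha\sqrt{n/2}\,\big)\Big)^{-1}&\text{if }3\le n\le6,\\[4mm]
\displaystyle\frac{2(n-2)}{2(n-1)+\pi\sqrt{n-2}}&\text{if }n\ge7 .
\end{cases}
$$
Rounded values are as follows.
\begin{center}
\begin{tabular}{c|cccccc}
$n$&2&3&4&5&6&7\\ \hline
$\alpha_n$&--&0.288&0.137&0.058&0.009&0\\
$R_n$&0.280&0.351&0.406&0.452&0.491&0.526
\end{tabular}
\end{center}

\begin{thm}[range]\label{thm:range}
For every $n\ge2$, every $C\in\CC^d$ and all $J_1,\ldots,J_n$,
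$$
\E\max_{i,l\le n}|r^{J_i}-r^{J_l}|\le R_n .
$$
For every antichain the bound is attained by some $C\in\CC^d$.
\end{thm}

\begin{proof}
The case $n=2$ is Corollary \ref{cor:two}. For $n\ge3$ take $\mathbf a=(1,0,\ldots,0,-1)$, so that $B=\{-1,0,1\}$ and $p_b=w_b/n$ with $w_{\pm1}=1$ and $w_0=n-2$. By Proposition \ref{prop:red} it suffices to verify the hypotheses of Lemma \ref{lem:verify} and to show that $n\Gamma(\mathbf a)=R_n$. We proceed in four steps.

(i) \emph{Definition of $g$.} Let $h$ be the continuous function on $\Ibb$ given by
$$
h(x)=\frac{n\alpha^2+2}{P(\alpha)\,(nx^2+2)}\quad\text{on }[0,\alpha],\qquad h(x)=\frac1{P(x)}\quad\text{on }[\alpha,1].
$$
Put $G=h(1)+\int_\Ibb h(t)\de t$. Let $k=1/(2G)$ if $n\le6$, and $k=1/(1+G)$ if $n\ge7$. Define
$$
g(x)=1-k\Big(h(1)+\int_x^1h(t)\de t\Big),\qquad g(-x)=1-g(x)\qquad(0<x\le1),
$$
and $g(0)=\frac12$. Then $g'(x)=kh(|x|)$ for $x\neq0$, and
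\begin{equation}\label{eq:props}
y_0(1)=1,\qquad y_{-b}(-x)=1-y_b(x),\qquad y_{-1}=1+kH\ \text{ on }(\alpha,1].
\end{equation}

If $n\le6$, then $g(0+)=\frac12$. So $g$ is continuously differentiable on $[-1,1]$, and $y_1(-\alpha)=-kH(\alpha)=0$. If $n\ge7$, then $g(0+)=k=g'(0+)$, so $y_1(0+)=0$. In this case $2g(0+)=y_{-1}(0+)=1+kH(0)>1$, so $g$ jumps upwards at $0$. In both cases $g$ is increasing, and
\begin{equation}\label{eq:y1}
y_1\le0\ \text{ on }[-1,-\alpha),\qquad \lim_{x\downarrow-\alpha}y_1(x)=0,\qquad y_1(1)=g(1)<1 .
\end{equation}

(ii) \emph{The maximizers.} Lemma \ref{lem:ode} applies on $(\alpha,1)$ with $B'=\{0,1\}$ and $D=P$, and it shows that $y_0',y_1'>0$ there. It also applies on $(-\alpha,\alpha)$ with $B'=B$ and $D(x)=nx^2+2$. On this interval
$$
y_b'(x)=\frac{2g'(x)\,(2+nbx)}{nx^2+2}>0,
$$
because $\alpha<\frac2n$. Together with (\ref{eq:props}), it follows that $y_0$ increases strictly from $y_0(-1)=0$ to $y_0(1)=1$, with an upward jump at $0$ if $n\ge7$. Likewise, $y_1$ is continuous and strictly increasing on $(-\alpha,1]$.

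Let $y\in(0,1)$. The function $f_{0,y}$ is continuous, also at $0$. By (\ref{eq:yb}) it is maximized at
$$
s_0(y)=\inf\{x\ne0:y_0(x)\ge y\}.
$$
The function $f_{1,y}(x)=(1-x)(g(x)-y)$ is continuous except for an upward jump at $0$ if $n\ge7$. By (\ref{eq:yb}) and (\ref{eq:y1}) it increases up to the point
$$
s_1(y)=y_1^{-1}\big(\min\{y,g(1)\}\big)\in(-\alpha,1]
$$
and decreases afterwards. Finally, $f_{-b,1-y}(-x)=f_{b,y}(x)$, so $f_{-1,y}$ is maximized at $s_{-1}(y)=-s_1(1-y)\in[-1,\alpha)$.

(iii) \emph{The condition $\E(\xi|S)=S$.} Let $S=s_\xi(Y)$. The only possible atoms of $S$ are $1$, $0$ and $-1$, and up to null sets $\xi=S$ on each of them. Elsewhere, $\mathbb P(S\in\cdot\,,\xi=b)$ has density $w_by_b'/n$ on $(-\alpha,1)$ for $b=1$, on $(-1,1)$ for $b=0$, and on $(-1,\alpha)$ for $b=-1$, and it vanishes outside these intervals. So the values of $\xi$ that occur are $0$ and $1$ on $(\alpha,1)$, and all three on $(-\alpha,\alpha)$. On both intervals (\ref{eq:balance}) gives $\E(\xi|S)=S$. The interval $(-1,-\alpha)$ follows by symmetry.

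(iv) \emph{The value.} We have $\psi_1(1)=0$ and $\psi_0(1)=1-g(1)=k/(n-2)$. For $0<y<g(1)$ we have $\psi_1(y)=(1-s_1(y))^2g'(s_1(y))$. Letting $y\downarrow0$ gives
$$
\psi_{-1}(1)=\psi_1(0)=\frac{k(1+\alpha)^2}{P(\alpha)} .
$$
Since $P(\alpha)+(1+\alpha)^2=n\alpha^2+2$, Lemma \ref{lem:verify} yields
$$
n\Gamma(\mathbf a)=\frac k2\Big(1+\frac{(1+\alpha)^2}{P(\alpha)}\Big)=\frac{k\,(n\alpha^2+2)}{2P(\alpha)} .
$$
If $n\ge7$, this equals $k=\big(1+\frac1{n-2}+\frac\pi{2\sqrt{n-2}}\big)^{-1}=R_n$. If $n\le6$, then $H(\alpha)=0$ gives
$$
G=\frac{1+\alpha}{P(\alpha)}+\frac{n\alpha^2+2}{P(\alpha)}\cdot\frac{\arctan\big(\alpha\sqrt{n/2}\,\big)}{\sqrt{2n}} ,
$$
and inserting $k=1/(2G)$ again gives $R_n$.
\end{proof}

\begin{rmk}
The constants in Theorems \ref{thm:remove}, \ref{thm:top} and \ref{thm:range} cannot be lowered by restricting to absolutely continuous copulas. Indeed, consider the checkerboard approximation of an extremal copula with resolution $2^\ell$. Its regression functions have the same joint law as the conditional expectations, under the extremal copula, of the midpoint of the cell containing $Y$ given the cells containing $X_j$, $j\in J_i$. By martingale convergence these tend to $r^{J_i}$ in $L^1$ as $\ell\to\infty$.
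\end{rmk}

The extremal copulas in this section are constructed without any constraint on the law of the covariates. For non-nested sets, the best constants within the linkage class remain open.

\appendix
\section{Proof of Lemma \ref{lem:real}}\label{app}

Since $n\ge2$, no $J_i$ is empty. After applying a Borel injection we may assume that each $Z_i$ takes values in $[0,1)$. For every $i$ fix some $j_i\in J_i$. Let the variables $U_{ij}$, for $i\le n$ and $j\in J_i\setminus\{j_i\}$, and $V_1,\ldots,V_{d-1}$ be independent, uniform on $[0,1)$, and independent of $(Y,Z_1,\ldots,Z_n)$. Put
$$
U_{ij_i}=Z_i-\sum_{j\in J_i\setminus\{j_i\}}U_{ij}\pmod 1 .
$$
Given $(Y,Z_1,\ldots,Z_n)$, the $n$ blocks $(U_{ij})_{j\in J_i}$ are independent, and every proper subfamily of a block consists of independent uniform variables.

Let $W_j$ be the image of the vector $(U_{ij})_{i:\,j\in J_i}$ under a Borel injection into $\R$, and let $W_j=0$ if $j$ lies in no $J_i$. With $F_j$ denoting the distribution function of $W_j$, put
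$$
X_j=F_j(W_j-)+V_j\big(F_j(W_j)-F_j(W_j-)\big).
$$
This is the distributional transform \cite{Ru}, so $X_j$ is uniform and $W_j$ is almost surely a function of $X_j$.

Fix $i$. The vector $\X_{J_i}$ determines the whole $i$-th block, and hence $Z_i$. Conversely, $\X_{J_i}$ is a function of $Z_i$ and of the vector $\mathbf N$ consisting of all $V_j$, the $U_{ij}$ with $j\in J_i\setminus\{j_i\}$, and the $U_{lj}$ with $l\ne i$ and $j\in J_l\cap J_i$. By the antichain property, $J_l\cap J_i$ is a proper subset of $J_l$. Therefore $\mathbf N$ is independent of $(Y,Z_i)$, and $\E(Y|Z_i,\mathbf N)=\E(Y|Z_i)$. Since $\sigma(Z_i)\subseteq\sigma(\X_{J_i})\subseteq\sigma(Z_i,\mathbf N)$ up to null sets, the assertion follows. \qed

\end{document}
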